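# Unmeasured confounding of recurrent and competing events generically vanishes in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Investigators who study a recurrent outcome often want to know whether treatment affects it other than by changing survival. The standard identification formulas require that the common causes of recurrences, death and loss to follow-up have been measured, even in a randomized trial. We show that this requirement generically disappears as the time grid is refined. Suppose that the state of an individual is a finite-dimensional diffusion, of which one coordinate is recorded, with error and possibly as a binary variable. For almost every choice of volatility functions compatible with a given graph, the usual discrete time formulas for total, controlled direct and separable effects converge to the formulas that adjust for every ancestor of the recorded coordinate. The hazards may be arbitrary bounded functions of the hidden history, and recurrences may affect both the state and the risk of death. The analyst needs to know neither the hidden variables nor their number. We show that the graphical condition cannot be dropped. For generic bounded nondegenerate systems of dimension $d$, the worst-case bias on a grid of mesh $\Delta$ is $\Delta^{\Theta(1/\log d)}$. Finally, we obtain exact identification when the covariate is recorded only at randomly timed visits.

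## 1. Introduction

A treatment that keeps patients alive also keeps them at risk of further hospital admissions, fractures or episodes of kidney injury. When a trial finds more such events in one arm, investigators want to know whether the treatment caused them or only allowed more time for them. In the Systolic Blood Pressure Intervention Trial (SPRINT Research Group, 2015), for example, intensive treatment led to fewer deaths and to more acute kidney injury.

Janvin et al. (2024) gave this question a formal basis. Building on Robins and Richardson (2011), Young et al. (2020) and Stensrud et al. (2021), they defined total, controlled direct and separable effects on a recurrent outcome. They identified these effects by discrete time g-formulas (Robins, 1986), and related the formulas to counting process estimands by refining the time grid.

Their conditions exclude unmeasured common causes of recurrences and loss to follow-up. For the controlled direct and separable effects, they also exclude unmeasured common causes of recurrences and death. Randomization secures neither condition, and whatever makes a patient frail is likely to raise several of these risks. Common remedies for unmeasured confounding use a frailty model (Niu et al., 2026), proxies (Miao et al., 2018; Park et al., 2024) or instruments (Pennig et al., 2026). Each replaces the g-formula by a different functional.

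Here we show that refining the grid generically removes the confounding, with no change to the formulas. The path of a covariate such as blood pressure determines its volatility. The volatility is itself a path, with its own volatility and its own covariation with the covariate, and so on. Generically, these quantities determine every hidden variable that influences the volatility of the covariate, directly or through other volatilities. Conditioning on the recorded history then adjusts for all such variables in the limit (Theorem 1). Only $\log_2\log_2 d+O(1)$ rounds of this construction are needed in a generic nondegenerate system of dimension $d$ (Proposition 1). As a result, the exponent of the remaining bias deteriorates only logarithmically with the number of hidden variables (Theorem 2).

The argument draws on two older ideas. The first is that one generic output determines the state of a deterministic system (Aeyels, 1981; Takens, 1981), for which we use polynomial perturbations in the manner of Sauer et al. (1991). The second is that quadratic variations reveal hidden states (Yor, 1979; Joannides and LeGland, 1997; Crisan et al., 2009; Coatanhay and Drémeau, 2026). Van Handel (2009) studied when a filter becomes exact as observation noise vanishes.

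Within causal inference, Wendland et al. (2026) impose observability on a latent differential equation to obtain an adjustment formula. Zhang et al. (2011) and Sun and Crawford (2023) studied continuous time processes observed on a grid, and the latter authors asked when the limiting bias is zero. Ryalen et al. (2026) connect discrete and continuous time identification for marked point processes. To our knowledge, it has not been shown that the ordinary g-formula generically has zero limiting bias in the presence of unmeasured confounders.

Sec. 2 describes the data, and Sec. 3 the estimands and their formulas. Sec. 4 gives the identification results, and Sec. 5 bounds the bias on a finite grid. Sec. 6 contains examples and Sec. 7 a discussion. Proofs are in Appendices A–D.

## 2. Factual data structure

Consider a trial with randomized treatment $A\in\{0,1\}$ and follow-up period $[0,\tau]$. We first define a reference law $P^\circ$, and then obtain the laws under treatment from it.

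### 2.1. The state of an individual

The state $X=(X^1,\dots,X^d)$ takes values in a connected open set $\mathcal X\subseteq\mathbb R^d$. Only $X^1$ is ever recorded. Under $P^\circ$, the state is a non-exploding solution of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t,$$
with an arbitrary initial law. Here $B$ is a Brownian motion, $b$ is smooth on $\mathcal X$, and $\sigma$ is smooth on $\mathbb R^d$. We write
$$Q(x):=\sigma(x)\sigma(x)^\top=Q_0(x)+\sum_{i\in\mathcal N}v_i\big(x_{\mathrm{pa}(i)}\big)\,e_ie_i^\top. \tag{1}$$

The smooth positive semidefinite matrix $Q_0$ describes shared noise and may be zero. The set $\mathcal N\ni1$ lists the coordinates that have noise of their own. For $i\in\mathcal N$, the *volatility* $v_i$ is a smooth positive function of the coordinates in a set $\mathrm{pa}(i)\ni i$. Coordinates outside $\mathcal N$ may, for example, be time-fixed frailties.

The *volatility graph* has an arrow $l\to i$ whenever $i\in\mathcal N$ and $l\in\mathrm{pa}(i)$. It may contain cycles. Let $S$ consist of coordinate 1 and its ancestors in this graph.

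**Definition 1.** Fix the graph, $Q_0$, and arbitrary smooth positive functions $v_i^0$ of $x_{\mathrm{pa}(i)}$. A property holds *for almost every choice of volatilities* if it holds with $v_i=v_i^0e^{p_i}$ for Lebesgue almost every family of polynomials $p_i$ in $x_{\mathrm{pa}(i)}$ of degree at most $4d+1$.

### 2.2. Recurrences, death and loss to follow-up

Under $P^\circ$, let $N$ be a unit Poisson process independent of $(X,B)$. Fix $M\ge2$. For $a\in\{0,1\}$, let
$$\lambda^a_t\in[1/M,M],\qquad \mu^a_t,\gamma^a_t\in[0,M],\qquad |u^a_t|\le M$$
be arbitrary predictable functionals of the history of $(X,N)$.

As in Janvin et al. (2024), treatment has components $A_Y$ and $A_D$, and $A_Y=A_D=A$ in the trial. The law $P^{a_Y,a_D}$ has density
$$\exp\Big(\int_0^\tau u_t^{a_D}\cdot dB_t-\tfrac12\int_0^\tau|u_t^{a_D}|^2dt-\int_0^\tau(\lambda_t^{a_Y}-1)\,dt\Big)\prod_{t\le\tau:\ dN_t=1}\lambda^{a_Y}_t \tag{2}$$
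with respect to $P^\circ$. Thus the recurrences $N$ have intensity $\lambda^{a_Y}$, and the state has drift $b+\sigma u^{a_D}$.

Given $(X,N)$, the time of death $T^D$ has hazard $\mu^{a_D}$. In arm $a$, the time of loss to follow-up $T^C$ has hazard $\gamma^a$ and is conditionally independent of $T^D$. After these times, $(X,N)$ describes what would have happened had the event been prevented. Put $R_t=I(T^D\wedge T^C>t)$, and write $P^a$ and $E^a$ for probability and expectation in arm $a$.

The hidden coordinates can be common causes of recurrences, death and loss to follow-up. They can also mediate effects of $A_D$ on recurrences. These structures violate the exchangeability and dismissible component conditions of Janvin et al. (2024).

### 2.3. Recorded data

Let $t_j=j\Delta$ be a grid on $[0,\tau]$, where $\tau/\Delta$ is an integer, and let $I_j=(t_{j-1},t_j]$. For an individual at risk at $t_{j-1}$, we record, in this order,
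$$C_j=I(T^C\le t_j,\ T^C<T^D),\qquad D_j=I(T^D\le t_j,\ T^D<T^C),\qquad \delta Y_j=R_{t_j}\,\delta N_j,$$
where $\delta N_j=N_{t_j}-N_{t_{j-1}}$. If $R_{t_j}=1$, we then record a reading $L_j$.

Given all other variables, the readings are independent and $L_j$ has law $\kappa(X^1_{t_j},\cdot)$. We assume that $\kappa(x,\cdot)$ has mean $x$ and is weakly continuous in $x$, and that its central moments of each order are bounded uniformly in $x$. Exact readings and Gaussian errors are allowed. So are binary readings, when $X^1\in(0,1)$ is the probability of a high reading.

## 3. Counterfactual estimands

The total, controlled direct and separable effects are contrasts of the respective means
$$E^{a,a}[N_{\tau\wedge T^D}],\qquad E^{a,a}[N_\tau],\qquad E^{a_Y,a_D}[N_{\tau\wedge T^D}].$$
All three refer to an intervention that eliminates loss to follow-up. We write $\psi$ for any one of them, and set $a=a_D$ in the third case.

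### 3.1. Discrete time formulas

Let $\pi^a_{C_j}$, $\pi^a_{D_j}$ and $\pi^a_{Y_j}(y)$ be the probabilities in arm $a$ of $C_j=0$, $D_j=0$ and $\delta Y_j=y$, each conditional on all previously recorded variables. The formulas of Janvin et al. (2024), in weighted form, are
$$\psi_\Delta=\sum_jE^a\big[W_j^\Delta\,\delta Y_j\big]. \tag{3}$$
For the three estimands, $W_j^\Delta$ is respectively
$$\prod_{i\le j}\frac1{\pi^a_{C_i}},\qquad \prod_{i\le j}\frac1{\pi^a_{C_i}\pi^a_{D_i}},\qquad \prod_{i\le j}\frac{\pi^{a_Y}_{Y_i}(\delta Y_i)}{\pi^{a_D}_{C_i}\,\pi^{a_D}_{Y_i}(\delta Y_i)}.$$
The last weight assigns the covariate to the $A_D$ component, as in their analysis of SPRINT. The functional $\psi_\Delta$ involves only the law of the recorded data.

### 3.2. Continuous time formulas

Let $J\ni1$ be a set of coordinates. Suppose that $X_J$ could be observed continuously and without error. For a hazard $\alpha^a\in\{\lambda^a,\mu^a,\gamma^a\}$, the observable hazard would be a predictable version of
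$$\bar\alpha^a_t=E^a\big[\alpha^a_t\mid R_t=1,\ (X_{J,s},N_s)_{s<t}\big].$$
The formula that adjusts for $X_J$ is
$$\psi[J]=E^a\int_0^\tau R_t\bar W_t\,dN_t, \tag{4}$$
where $\bar W_t$ is respectively
$$e^{\int_0^t\bar\gamma^a},\qquad e^{\int_0^t(\bar\gamma^a+\bar\mu^a)},\qquad e^{\int_0^t(\bar\gamma^{a_D}+\bar\lambda^{a_D}-\bar\lambda^{a_Y})}\prod_{s\le t:\ dN_s=1}\frac{\bar\lambda^{a_Y}_s}{\bar\lambda^{a_D}_s}.$$

If the hazards depend on $X$ only through $X_J$, then $\psi[J]=\psi$. To see this, note that $\bar\alpha=\alpha$, and replace $R_t$ by its conditional mean $G_t=\exp\{-\int_0^t(\mu^a+\gamma^a)\}$ given $(X,N)$. For the separable effect, the remaining factor in $\bar W$ is the density process of $P^{a_Y,a_D}$ with respect to $P^{a_D,a_D}$.

## 4. Identification in the limit of fine discretizations

**Theorem 1.** *The following statements hold for each of the three estimands.*

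*(i) In every model of Sec. 2, $\psi_\Delta\to\psi[\{1\}]$ as $\Delta\to0$.*

*(ii) For almost every choice of volatilities,*
$$\lim_{\Delta\to0}\psi_\Delta=\psi[S].$$
*In particular, $\psi_\Delta\to\psi$ whenever the hazards depend on the state only through $X_S$. The exceptional set of volatilities does not depend on $\mathcal X$, the initial law, the drifts, the hazards or $\kappa$.*

*(iii) Suppose that $Q_0=0$ and $\mathcal N=\{1,\dots,d\}$. If some coordinate lies outside $S$, then for every choice of volatilities and of $b$ there are hazards for which $\lim_{\Delta\to 0}\psi_\Delta\ne\psi$.*

### 4.1. Graphical evaluation

Part (ii) gives a simple rule: in the limit, every ancestor of the recorded covariate in the volatility graph counts as measured. When all coordinates have independent noises, parts (ii) and (iii) give an exact criterion. Generically, the formulas are valid in the limit for all hazards if and only if every hidden coordinate is such an ancestor.

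An arrow in a nonparametric causal graph does not restrict how a variable depends on its parent. For a diffusion, it therefore allows dependence through both drift and volatility. Under this reading, a hidden cause that enters only the drift is the exceptional case.

The result also bears on faithfulness. In discrete Bayesian networks, an open path generically produces dependence (Meek, 1995). Here, the bias produced by an open path through a hidden ancestor generically tends to zero.

### 4.2. Positivity

Adjustment for a confounder reconstructed from other variables can conflict with positivity. D'Amour (2019) raised this objection to the proposal of Wang and Blei (2019). No such conflict occurs here. Treatment changes drifts and intensities, whereas the reconstruction uses quadratic variations. All the laws in (2) are equivalent, and the same reconstruction is valid under each of them.

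### 4.3. Randomly timed visits

Identification does not require that every individual be measured often.

**Corollary 1.** *Suppose that event times are recorded exactly. Suppose also that, while the individual is at risk, readings are taken at the points of an independent Poisson process of any fixed positive rate. Then $\psi[\{1\}]$ is determined by the law of the observed data. Consequently, the total, controlled direct and separable effects are identified in the class of all models, of all finite dimensions, whose volatilities are non-exceptional in Theorem 1(ii) and whose hazards depend on the state only through $X_S$.*

## 5. The bias on a finite grid

For smooth functions $f$ and $g$, put $\Gamma(f,g)=\nabla f^\top Q\nabla g$. By Itô's formula,
$$[f(X),g(X)]_t=\int_0^t\Gamma(f,g)(X_s)\,ds. \tag{5}$$
Call $x_1$ the *bracket* of depth 0. If $f$ and $g$ are brackets, then $\Gamma(f,g)$ is a bracket whose depth is one more than the larger of their depths. Let $\mathcal B_k$ be the set of brackets of depth at most $k$, and let $\Phi_k$ be the map with these components.

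Counting formal expressions gives $|\mathcal B_{k+1}|=1+|\mathcal B_k|(|\mathcal B_k|+1)/2$, so
$$|\mathcal B_k|\le2^{2^{k-1}}\qquad(k\ge1). \tag{6}$$
Hence $\Phi_k$ cannot be an immersion unless $k\ge\log_2\log_2d+1$. Generically, this bound is attained up to an additive constant.

**Proposition 1.** *Let $d\ge2$, let $Q$ be positive definite, and let $\mathrm{pa}(1)=\{1,\dots,d\}$. For almost every choice of volatilities, $\Phi_k$ is an injective immersion of $\mathbb R^d$ for some $k\le\log_2\log_2d+17$.*

A rate requires regularity of the hazards. Call a hazard $\alpha_t=\alpha(t,X,N)$ *Lipschitz* if
$$|\alpha(t,x,n)-\alpha(t',x',n')|\le M\Big(|t-t'|+\sup_s|x_{s\wedge t}-x'_{s\wedge t'}|+\int_0^{\tau+1}|n_{(s\wedge t)-}-n'_{(s\wedge t')-}|\,ds\Big).$$
This allows dependence on the whole path of the state and on the number and timing of earlier recurrences. Let $\operatorname{Bias}(\Delta)$ be the supremum of $|\psi_\Delta-\psi|$ over all $u^0,u^1$ and all Lipschitz hazards satisfying the bounds of Sec. 2.2.

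We use two further conditions.

**Bounded state.** The set $\mathcal X$ is bounded, and $\sup_tE^\circ|b(X_t)|^p<\infty$ for every $p$.

**Noisy readings.** Locally uniformly in $x$ and $y$, the Kullback–Leibler divergence between $\kappa(x,\cdot)$ and $\kappa(y,\cdot)$ is $O((x-y)^2)$.

For any positive definite $Q$, the first condition holds for the stationary diffusion on the unit ball with $b=\frac12(\operatorname{div}Q-Q\nabla U)$ and $U=(1-|x|^2)^{-1}$. The second holds for binary readings and for Gaussian errors of fixed positive variance.

**Theorem 2.** *Assume these two conditions and those of Proposition 1. For almost every choice of volatilities, there are $c,C>0$ such that, for each of the three estimands and all small $\Delta$,*
$$c\,\Delta^{1/\log_2d}\ \le\ \operatorname{Bias}(\Delta)\ \le\ C\,\Delta^{c_0/\log_2d}.$$
*Here $c_0$ is universal; one may take $c_0=2^{-20}$. The lower bound holds for every choice of volatilities.*

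Each level of brackets costs a square root in accuracy. This loss is familiar from the estimation of volatility and of volatility of volatility (Jacod et al., 2009; Vetter, 2015), and Appendices C and D prove the versions that we need. A Takens-type chain of $2d+1$ successive brackets would thus give an exponent that is exponentially small in $d$. Proposition 1 improves it to order $1/\log d$.

## 6. Example: blood pressure and acute kidney injury

Let $X^1$ be blood pressure. Let $X^2$ and $X^3$ be time-fixed unmeasured traits that affect acute kidney injury, death and loss to follow-up. Suppose that $Q_0=0$, $\mathcal N=\{1\}$ and $v_1=\exp(x_2+x_1x_3)$. Then $\Gamma(x_1,x_1)=v_1$ and $\Gamma(x_1,v_1)=v_1^2x_3$, so
$$x_3=\Gamma(x_1,v_1)/v_1^2,\qquad x_2=\log v_1-x_1x_3.$$
By (5), both traits are functions of the blood pressure path. Theorem 1(i) then gives $\psi_\Delta\to\psi$, whatever the joint distribution of the traits.

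A hidden variable need not act on blood pressure directly. Let $X^2$ be renal function and $X^3$ inflammation, both now time-varying. Suppose that the three coordinates have independent noises, with $v_1=e^{x_2}$, $v_2=e^{x_3}$ and $v_3=1$. Then $x_2=\log\Gamma(x_1,x_1)$ and $x_3=\log\Gamma(x_2,x_2)$, and again $\psi_\Delta\to\psi$.

If the three volatilities are instead constant, then $S=\{1\}$. By Theorem 1(iii), confounding can persist, however strongly the hidden variables affect the drift of blood pressure.

## 7. Discussion

The conditions under which the g-formula is valid on a fixed grid are much stronger than those under which its limit is valid. In the limit, one noisy covariate generically adjusts for all of its hidden ancestors in the volatility graph. This includes the common causes of recurrences and death that obstruct conclusions about mechanism. Because $T^C$ may also denote the first deviation from a treatment protocol, the results cover time-varying confounding in per-protocol analyses as well.

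There are four limitations. First, the hidden state is finite-dimensional and continuous, and treatment does not change the function $Q$. Second, genericity is no guarantee in a given application, and models with constant volatility are exceptions. Third, convergence is slow, so the results do not justify ignoring frailty in a trial with a few scheduled visits. Theorem 2 determines the order of the exponent but not its constant. Fourth, we have studied identification and bias, and not estimation from a finite sample. In particular, Corollary 1 relies on the rare individuals who have many visits.

For practice, the results indicate that the variability of a frequently recorded covariate belongs in the adjustment set. Weight models that retain only the latest value, or a smoothed trajectory, discard the information that removes the confounding.

## Appendix A. Convergence of the identification formulas

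We regard readings as defined at every grid point, whether or not they are recorded. Let $\mathcal O_j=\sigma(L_i,N_{t_i}:i\le j)$, and let $j(t)$ be the index with $t\in I_{j(t)}$. Fix $J\ni1$ and define
$$r_\Delta=\sum_\alpha\ \inf_{\tilde\alpha}\ E^\circ\int_0^\tau|\bar\alpha_t-\tilde\alpha_{j(t)}|\,dt.$$
The sum is over the three hazards in both arms. The infimum is over sequences in which $\tilde\alpha_j\in[0,M]$ is $\mathcal O_{j-1}$-measurable.

**Lemma 1.** *For every $\theta\in(0,1)$ and all small $\Delta$,*
$$|\psi_\Delta-\psi[J]|\le C(\Delta+r_\Delta)^\theta,$$
*where $C$ depends only on $M$, $\tau$ and $\theta$.*

*Proof.* *Step 1: the discrete probabilities.* Put
$$\hat\alpha^a_j=E^a\Big[\Delta^{-1}\int_{I_j}\bar\alpha^a_t\,dt\ \Big|\ \mathcal O_{j-1},\ R_{t_{j-1}}=1\Big].$$
The readings depend on the state only through $X^1$. Hence $E^a[R_t(\alpha^a_t-\bar\alpha^a_t)\mid\mathcal O_{j-1}]=0$ for $t\in I_j$. Given the full past, leaving the risk set in $I_j$ has probability $O(\Delta)$, and two events of any kind in $I_j$ have probability $O(\Delta^2)$. Therefore, with deterministic error bounds,
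$$\pi^a_{C_j}=1-\Delta\hat\gamma^a_j+O(\Delta^2),\qquad \pi^a_{D_j}=1-\Delta\hat\mu^a_j+O(\Delta^2),$$
$$\pi^a_{Y_j}(0)=1-\Delta\hat\lambda^a_j+O(\Delta^2),\qquad \pi^a_{Y_j}(1)=\Delta\hat\lambda^a_j+O(\Delta^2).$$
By (2), for every $y$,
$$e^{-C\Delta}(\Delta/M)^y/y!\ \le\ \pi^a_{Y_j}(y)\ \le\ e^{C\Delta}(M\Delta)^y/y!.$$
Thus both $W_j^\Delta$ and $\bar W_t$ are at most $CM^{2N_\tau}$.

*Step 2: change of measure.* Let $Z$ be the density (2) for arm $a$. Both $ZG_t$ and its reciprocal have $P^\circ$-moments of all orders, bounded in terms of $M$ and $\tau$. Let $\xi\in[0,M]$ be a function of $(X,N)$ and the readings. For every $\theta'<1$ and $t\in[0,\tau]$, Hölder's inequality gives
$$E^a[R_t\xi]\le C(E^\circ\xi)^{\theta'},\qquad E^\circ\xi\le C(E^a[R_t\xi])^{\theta'}. \tag{7}$$
By the conditional Jensen inequality,
$$E^a\big[R_{t_{j-1}}|\hat\alpha^a_j-\tilde\alpha_j|\big]\le E^a\Big[R_{t_{j-1}}\Delta^{-1}\int_{I_j}|\bar\alpha^a_t-\tilde\alpha_j|\,dt\Big].$$
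Let $\zeta_t=\sum_\alpha|\hat\alpha_{j(t)}-\bar\alpha_t|$. Apply (7) to both sides, sum over $j$ using concavity, and apply (7) once more with $t=0$. Since $\theta'$ is arbitrary, we obtain, in either arm and for every $\theta''<1$,
$$E^a\int_0^\tau\zeta_t\,dt\le Cr_\Delta^{\theta''}. \tag{8}$$
Since $\zeta$ is predictable, the same bound holds for $E^a\int\zeta\,dN$.

*Step 3: comparison of the weights.* Integrating out $T^D$ and $T^C$ gives
$$\psi_\Delta-\psi[J]=E^a\int_0^\tau\big(G_{t_{j(t)}}W^\Delta_{j(t)}-G_t\bar W_t\big)\,dN_t.$$
Let $F$ be the event that some interval contains two jumps of $N$. Then $P^a(F)=O(\Delta)$. Outside $F$, Step 1 and $\hat\lambda,\bar\lambda\ge1/M$ show that, at each jump time, the logarithms of the two terms differ by at most $C\Lambda$, where
$$\Lambda=\Delta(1+N_\tau)+\int_0^\tau\zeta_t\,(dt+dN_t).$$
Hence
$$|\psi_\Delta-\psi[J]|\le C\,E^a\big[N_\tau M^{2N_\tau}\min\{1,I_F+\Lambda\}\big].$$
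The count $N_\tau$ has all exponential moments. Hölder's inequality and (8) complete the proof. ∎

*Proof of Theorem 1(i).* Take $J=\{1\}$. By Lemma 1, it suffices to show that $r_\Delta\to0$.

Fix $s<t$. The average of the readings in $(s,s+\sqrt\Delta]$ converges in probability to $X^1_s$. The value of $N$ at the first grid point after $s$ converges to $N_s$. Both are $\mathcal O_{j(t)-1}$-measurable for small $\Delta$.

Bounded continuous functions of finitely many such variables are dense among the square integrable functions of $(X^1_s,N_s)_{s<t}$. Therefore $E^\circ[\bar\alpha_t\mid\mathcal O_{j(t)-1}]\to\bar\alpha_t$ in $L^2(P^\circ)$ for each $t>0$, and hence in $L^2(dt\otimes P^\circ)$. Averaging in time over each $I_j$ is a contraction of the latter space and converges strongly to the identity. Applying it to these conditional expectations gives admissible $\tilde\alpha_j$ whose error tends to zero. ∎

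*Proof of Corollary 1.* Let $f$ be bounded and continuous, let $\xi$ be a bounded function of the recorded event times, and let $L(s)$ denote a reading at time $s$. For $s_1<\dots<s_j$, consider
$$E^a\big[f(L(s_1),\dots,L(s_j))\,\xi\,R_{s_j}\big]. \tag{9}$$
If visits have rate $\nu$, the expected sum of $f\xi$ over all increasing $j$-tuples of observed visits in a Borel set equals $\nu^j$ times the integral of (9) over that set. The observed law thus determines (9) almost everywhere.

Expression (9) is continuous in $(s_1,\dots,s_j)$, because $X$ is continuous, $\kappa$ is weakly continuous and $T^D\wedge T^C$ has no atoms in $[0,\tau]$. It is therefore determined at the points of every grid. So are the law of the data in Sec. 2.3, the number $\psi_\Delta$ and its limit. The last assertion follows from Theorem 1(ii). ∎

## Appendix B. Generic volatilities

We repeatedly use the following dimension count.

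(∗) Let $x$ range over an $n$-dimensional manifold and $p$ over a finite-dimensional vector space $\mathcal P$. Suppose that $H(x,p)$ is a submersion on an open set. If $\mathcal Z$ is a submanifold of the target of codimension greater than $n$, then for almost every $p$ there is no $(x,p)$ in that open set with $H(x,p)\in\mathcal Z$.

Indeed, $H^{-1}(\mathcal Z)$ is a manifold of dimension less than $\dim\mathcal P$, so its projection to $\mathcal P$ is null. By a countable covering, $H$ need only be defined locally. We also use that the $n_1\times n_2$ matrices of rank $r$ form a submanifold of codimension $(n_1-r)(n_2-r)$.

### B.1. Proof of Theorem 1(ii)

**Lemma 2.** *Fix $i\in\mathcal N$ and all coefficients in (1) except $p=p_i$. Let $V=\Gamma(x_i,\cdot)$, let $g_m=V^{m+1}x_i$, and let $g=(g_0,\dots,g_{2d})$. For almost every $p$,*
$$g(x)=g(y)\quad\Longrightarrow\quad x_{\mathrm{pa}(i)}=y_{\mathrm{pa}(i)}.$$
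*If $\mathrm{pa}(i)=\{1,\dots,d\}$, then $g$ is also an immersion for almost every $p$.*

*Proof.* Identify $V$ with the vector field $Qe_i$. Since $g_m=V^mQ_{ii}$, the value $g_m(x)$ depends on the derivatives of $p$ at $x$ of order at most $m$. Perturb $p$ in a direction $q$ whose derivatives of order less than $m$ vanish at $x$. Then $g_0(x),\dots,g_{m-1}(x)$ are unchanged, and $g_m(x)$ changes at rate
$$v_i(x)\,D^mq(x)[V(x),\dots,V(x)].$$

Suppose that $x_{\mathrm{pa}(i)}\ne y_{\mathrm{pa}(i)}$. Choose an affine function $\ell$ of these coordinates with $\ell(x)=1$ and $\ell(y)=0$. Put $q_m(z)=(z_i-x_i)^m\ell(z)^{2d+1}$ for $m=0,\dots,2d$. These perturbations leave $g(y)$ unchanged. Their effects on $g(x)$ form a triangular matrix with diagonal entries $m!\,v_i(x)Q_{ii}(x)^m>0$. Hence $(x,y,p)\mapsto g(x)-g(y)\in\mathbb R^{2d+1}$ is a submersion, and (∗) gives the first claim.

For the second claim, let $w$ be a unit vector. Choose a linear form $\omega$ with $\omega(w)\ne0$ and $\omega(V(x))\ne0$. The perturbations $\omega(z-x)^{m+1}$ act triangularly on $(\partial_wg_m(x))_m$, with diagonal entries $(m+1)!\,v_i(x)\,\omega(w)\,\omega(V(x))^m\ne0$. Apply (∗) to the $(2d-1)$-dimensional manifold of pairs $(x,w)$. ∎

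The set of families $(p_i)$ for which the implication in Lemma 2 fails is σ-compact. By Fubini's theorem, almost every family satisfies the implication for all $i\in\mathcal N$. Fix such a family.

Then $x_{\mathrm{pa}(i)}$ is a function of $g(x)$. This function is Borel, because $g$ maps closed sets to σ-compact sets. Suppose that $i\in\mathcal N$ and that $X^i$ is adapted to the usual augmentation of the filtration of $X^1$. The integrand in (5) is continuous, so repeated use of (5) and differentiation shows that $g(X)$ is adapted. Hence $X_{\mathrm{pa}(i)}$ is adapted.

By induction along the graph, $X_S$ and $X^1$ generate the same augmented filtration under $P^\circ$. The same holds under the equivalent laws (2). Thus $\psi[\{1\}]=\psi[S]$, and part (i) completes the proof. ∎

### B.2. Proof of Proposition 1

We fix the other volatilities and vary $p=p_1$. This suffices by Fubini's theorem. For $d\le8$, Lemma 2 gives the result with $k=2d+1\le17$. Assume that $d\ge9$.

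*Step 1: symbols.* If $f$ is a bracket of depth $k\ge1$, then $f(x)$ is a smooth function of $x$ and of the derivatives $p_\beta=\partial^\beta p(x)$ with $|\beta|\le k-1$. For $\xi\in\mathbb R^d$, define
$$s_f(\xi)=\sum_{|\beta|=k-1}\frac{\partial f}{\partial p_\beta}\,\xi^\beta,\qquad z_f(\xi)=\xi^\top Q\nabla f(x).$$
We call $s_f$ the symbol of $f$. The linear form $z_f$ is also defined for $f=x_1$.

A perturbation $q$ that is homogeneous about $x$ of degree $k-1$ changes $f(x)$ at rate $s_f(\partial)q$. One of degree $k$ changes $\partial_wf(x)$ at rate $\partial_ws_f(\partial)q$. Linearly independent homogeneous polynomials in $\partial$ define independent functionals of such perturbations. For $f$ of depth $k\geq 1$, the product rule gives
$$s_{\Gamma(f,g)}=\begin{cases}z_gs_f&\text{if $g$ has depth less than $k$},\\ z_gs_f+z_fs_g&\text{if $g$ has depth $k$}.\end{cases} \tag{10}$$
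In particular, if $V=\Gamma(x_1,\cdot)$, then $f_m=V^mx_1$ has depth $m$ and symbol $v_1z_{x_1}^{m-1}$.

*Step 2: pairs.* We construct pairs $(\mathcal E,\mathcal T)$ of sets of brackets. In a pair of *level* $k$, the elements of $\mathcal E$ have depth less than $k$, and those of $\mathcal T$ have depth $k$. A pair is *regular* at $(x,p)$ if the elements of $\mathcal E$ have independent gradients at $x$. This is an open condition. Since $Q$ is invertible, it implies that the forms $z_g$, $g\in\mathcal E$, are independent.

In an *initial pair* of level $5+r$, the set $\mathcal E$ consists of $x_1$ and three of $f_1,\dots,f_4$. For each multiset $\{g_1,\dots,g_r\}$ of elements of $\mathcal E$, the set $\mathcal T$ contains one bracket $\Gamma(\cdots\Gamma(f_5,g_1)\cdots,g_r)$. Thus $|\mathcal T|=\binom{r+3}3$.

For $\mathcal T'\subset\mathcal T$, the *extension* of $(\mathcal E,\mathcal T)$ by $\mathcal T'$ is the pair
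$$\big(\mathcal E\cup\mathcal T',\ \{\Gamma(f,g):f,g\in\mathcal T'\}\big)$$
of the next level.

For every pair obtained in this way, at every regular point, the symbols of $\mathcal T$ are linearly independent polynomials in $(z_g)_{g\in\mathcal E}$. For an initial pair, they are the distinct monomials $v_1z_{x_1}^4z_{g_1}\cdots z_{g_r}$. For an extension, (10) shows that a linear relation has the form $\sum_{f\in\mathcal T'}z_f\sum_{g\in\mathcal T'}c_{fg}s_g=0$, with $(c_{fg})$ symmetric. The $z_f$ are new independent variables. Each inner sum therefore vanishes, and $c=0$ by induction.

*Step 3: the new gradients can be moved freely.* Let a pair of level $k$ be regular at $(x,p)$, and put $e=|\mathcal E|$. Let $w_1,\dots,w_{d-e}$ be a basis of the orthogonal complement of the gradients of $\mathcal E$. Locally, choose it as a smooth function of these gradients. We claim that the $|\mathcal T|\times(d-e)$ matrix
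$$H(x,p)=\big(\partial_{w_l}f(x)\big)_{f\in\mathcal T,\ l\le d-e}$$
is a submersion.

Since $Q$ is positive definite, the vectors $w_l$ and $Q\nabla g$, $g\in\mathcal E$, form a basis of $\mathbb R^d$. By Step 2, the polynomials $(\xi^\top w_l)\,s_f(\xi)$ are therefore independent. Perturbations that are homogeneous of degree $k$ about $x$ leave the gradients of $\mathcal E$, and hence the $w_l$, unchanged. By Step 1, they move $H$ in every direction. This proves the claim.

Now let $n<|\mathcal T|$ and $e+n\le d/2$, and fix $n+1$ rows of $H$. The condition that these rows have rank less than $n$ has codimension at least $2(d-e-n+1)>d$. By (∗), for almost every $p$, wherever the pair is regular it has a regular extension with $|\mathcal T'|=n$.

Similarly, the $4\times(d-1)$ matrix $(\partial_lf_m)_{m\le4,\ l\ge2}$ is a submersion, since perturbations of degree $m$ move row $m$ freely and fix the earlier rows. Rank at most 2 has codimension at least $2(d-3)>d$. Hence, for almost every $p$, some initial pair is regular at each $x$.

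*Step 4: reaching $|\mathcal T|\ge2d+1$.* If $d<200$, use the initial pairs with $r=12$. They have level 17 and $|\mathcal T|=455$.

If $d\ge200$, start with $r=1$, so that the level is 6 and $|\mathcal T|=4$. Put $n^*=\lceil2\sqrt d\rceil$. Extend repeatedly with $n=\min(|\mathcal T|-1,n^*)$, and stop after the first extension with $n=n^*$. The final pair has $|\mathcal T|=n^*(n^*+1)/2\ge2d+1$.

Without the cap $n^*$, the values of $n$ would be $n_0,n_1,\ldots=3,5,14,104,\dots$. They satisfy $n_{l+1}\ge n_l^2/2$, so $n_l\ge2(3/2)^{2^l}$. This exceeds $n^*$ when $l=\lceil\log_2\log_2d\rceil$. The final level is thus at most $7+\lceil\log_2\log_2d\rceil$. The values of $n$ before the last sum to at most $2n^*$. Hence $e+n\le4+3n^*\le d/2$ throughout, as Step 3 requires.

Only finitely many pairs are involved. So, for almost every $p$, at every $x$ some final pair is regular.

*Step 5: embedding.* For a final pair of level $k$, failure of $H$ to have rank $d-e$ has codimension at least $|\mathcal T|-(d-e)+1>d$. By (∗), $\Phi_k$ is an immersion for almost every $p$.

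Let $y\ne x$, with the pair regular at $(x,p)$. Choose an affine $\ell$ with $\ell(x)=1$ and $\ell(y)=0$. Consider the perturbations $q(z-x)\ell(z)^k$, where $q$ is homogeneous of degree $k-1$. Their degree is $2k-1\le4d+1$. They fix $(f(y))_{f\in\mathcal T}$ and, by Step 2, move $(f(x))_{f\in\mathcal T}$ freely. Since $|\mathcal T|>2d$, (∗) shows that $\Phi_k$ is injective for almost every $p$. ∎

## Appendix C. The upper bound in Theorem 2

We work under $P^\circ$ and assume the bounded state condition. Here $O(\cdot)$ denotes a bound in every $L^p$, uniformly in time. We write $E_s$ for conditional expectation given the state, $B$ and the readings up to time $s$. Put $\varepsilon=\Delta^{2^{-k-2}}$.

**Lemma 3.** *For $f\in\mathcal B_k$ and every grid point $t\ge C\varepsilon^2$, there is a function $\hat f_t$ of the readings up to $t$ with $\hat f_t-f(X_t)=O(\varepsilon)$.*

*Proof.* Let $\eta$ be a multiple of $\Delta$. Call $f$ *readable at scale $\eta$* if each interval $(s,s+\eta]$ with endpoints on the grid has a statistic $Z$, computed from the readings in that interval, whose error $e=Z-f(X_s)$ satisfies
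$$e=O(1),\qquad E_se=O(\eta^{1/2}),\qquad E_s[e\,(B_{s+\eta}-B_s)]=O(\eta). \tag{11}$$
The function $x_1$ is readable at scale $\Delta$. A readable function is also readable at larger scales, by using only the first part of the interval.

Suppose that $f_1$ and $f_2$ are readable at scale $\eta$. Put $n=\lceil\eta^{-1/2}\rceil$ and $\ell=n\eta\asymp\eta^{1/2}$. We show that $\Gamma(f_1,f_2)$ is readable at scale $4\ell$.

Divide $(s,s+4\ell]$ into cells of length $\eta$ with left endpoints $s_i$, $0\le i<4n$. Let $Z_{r,i}$ be the statistic for $f_r$ in cell $i$, let $e_{r,i}$ be its error, and let $\delta B_i$ be the increment of $B$ over the cell. Let $\omega_{1,i}$ equal $-1/n$ in the first quarter of the cells, $1/n$ in the fourth, and zero elsewhere. Define $\omega_{2,i}$ in the same way using the second and third quarters. Set
$$F_r=\sum_i\omega_{r,i}Z_{r,i},\qquad \Omega_{r,i}=\sum_{l>i}\omega_{r,l},\qquad Z=F_1F_2/\ell.$$

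Itô's formula gives $f_r(X_{s_i})=f_r(X_s)+(\nabla f_r^\top\sigma)(X_s)(B_{s_i}-B_s)+O(\ell)$. Using (11) and $\sum_i\omega_{r,i}=0$, we get $F_r=\Xi_r+O(\ell)$, where $\Xi_r=\sum_i\xi_{r,i}$ and
$$\xi_{r,i}=\omega_{r,i}\,(e_{r,i}-E_{s_i}e_{r,i})+\Omega_{r,i}\,(\nabla f_r^\top\sigma)(X_s)\,\delta B_i.$$
Let $\xi_{3,i}$ be a fixed coordinate of $\delta B_i$, and let $\Xi_3=\sum_i\xi_{3,i}$. The $\xi_{r,i}$ are martingale differences of size $O(\eta^{1/2})$. Burkholder's inequality gives $\Xi_r=O(\ell^{1/2})$. Hence
$$Z=\Xi_1\Xi_2/\ell+O(\ell^{1/2})=O(1).$$

Since $\omega_{1,i}\omega_{2,i}=0$, the last condition in (11) gives
$$E_{s_i}[\xi_{1,i}\xi_{2,i}]=\eta\,\Omega_{1,i}\Omega_{2,i}\,\Gamma(f_1,f_2)(X_s)+O(\eta^{3/2}).$$
We have $\Omega_{1,i}=1$ whenever $\Omega_{2,i}\ne0$, and $\sum_i\Omega_{2,i}=n$. Summing over $i$ gives $E_sZ=\Gamma(f_1,f_2)(X_s)+O(\ell^{1/2})$.

In the same way, for all $r\ne r'$, the quantity $E_{s_i}[\xi_{r,i}\xi_{r',i}]$ equals a variable known at time $s$ plus $O(\eta^{3/2})$. Expand $E_s[\Xi_1\Xi_2\Xi_3]$ according to the largest cell index. Terms in which that index occurs once vanish. Terms in which it occurs three times contribute $O(n\eta^{3/2})$. Terms in which it occurs twice contribute $O(n\ell^{1/2}\eta^{3/2})$, because the part known at time $s$ multiplies a centred martingale. Thus $E_s[\Xi_1\Xi_2\Xi_3]=O(\ell^2)$ and $E_s[Z\,\Xi_3]=O(\ell)$. This proves (11) at scale $4\ell$.

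By induction, every $f\in\mathcal B_k$ is readable at a scale $\eta\asymp\Delta^{2^{-k}}=\varepsilon^4$. Let $\hat f_t$ be the average of the statistics from the $n=\lceil\eta^{-1/2}\rceil$ cells ending at $t$. Its error is $O(n^{-1/2}+\eta^{1/2}+(n\eta)^{1/2})=O(\varepsilon)$. ∎

*Proof of the upper bound.* Take $k$ from Proposition 1. An injective immersion is bi-Lipschitz on compact sets, so $|x-y|\le C|\Phi_k(x)-\Phi_k(y)|$ on $\mathcal X$.

We apply Lemma 1 with $J=\{1,\dots,d\}$, for which $\psi[J]=\psi$, and with $\tilde\alpha_j=E^\circ[\alpha_{t_j}\mid\mathcal O_{j-1}]$. Intervals with $t_{j-1}<C\varepsilon^2$ contribute at most a constant times $\varepsilon^2$ to $r_\Delta$. For any other interval, let $(X',N')$ be a conditionally independent copy of $(X,N)$ given $\mathcal O_{j-1}$. For $t\in I_j$,
$$E^\circ|\alpha_t-\tilde\alpha_j|\le E^\circ|\alpha(t,X,N)-\alpha(t_j,X',N')|.$$

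At each grid point $s\in[C\varepsilon^2,t_{j-1}]$, both $\Phi_k(X_s)$ and $\Phi_k(X'_s)$ are within $O(\varepsilon)$ of the same statistic. Hence $X_s-X'_s=O(\varepsilon)$. Taking the maximum over the grid costs a factor $\Delta^{-1/p}$, for arbitrarily large $p$. Kolmogorov's continuity estimate over lags of order $\varepsilon^2$ covers the remaining times with the same bound. The processes $N$ and $N'$ agree at the grid points up to $t_{j-1}$, so their contribution to the Lipschitz bound has mean at most $C\Delta$.

It follows that $r_\Delta\le C_p\,\varepsilon\Delta^{-1/p}$ for every $p$, uniformly over Lipschitz hazards. By Lemma 1, $\operatorname{Bias}(\Delta)\le C_\theta\Delta^\theta$ for every $\theta<2^{-k-2}$. Finally, $2^{-k-2}\ge2^{-19}/\log_2d$. ∎

## Appendix D. Lower bounds

We first bound the uncertainty that remains about the state, and then turn it into bias.

**Lemma 4.** *Let $Q$ be positive definite. In each of the following cases there are $c>0$ and a smooth 1-Lipschitz function $\varphi:\mathbb R^d\to[0,1]$, with compact support in $\mathcal X$, such that*
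$$E^\circ\operatorname{Var}^\circ\big(\varphi(X_t)\mid L_j:t_j\le t\big)\ge\mathcal V \tag{12}$$
*for all small $\Delta$ and all $t$ in a fixed neighbourhood of $\tau/2$.*

*(a) The readings are noisy, $k\ge1$ and $|\mathcal B_{k-1}|<d$. Here $\mathcal V=c\,\varepsilon^2$, with $\varepsilon=\Delta^{2^{-k-2}}$.*

*(b) $Q_0=0$ and $S\ne\{1,\dots,d\}$. Here $\mathcal V=c$.*

*Proof.* *A local reduction.* Take a smooth chart $y=(y_1,\dots,y_d)$ in $\mathcal X$ with $y_1=x_1$. In its image, take a closed box $\mathcal R_1$ and a smaller box $\mathcal R_0$ in the interior of $\mathcal R_1$. Let $\Sigma(y)$ be the lower triangular Cholesky factor of $(\Gamma(y_i,y_l))_{i,l}$. Extend $\Sigma$ and the law of the readings to $\mathbb R^d$ by clipping each coordinate to $\mathcal R_1$. Then $\Sigma$ is Lipschitz, and both $\Sigma$ and its inverse are bounded.

Start from a point of $\mathcal R_0$, and consider a time interval of length $h$. As $h\to0$, the law of $y(X)$ approaches that of the solution of
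$$dU_s=\Sigma(U_s)\,d\tilde B_s$$
in total variation, uniformly in the starting point. Here $\tilde B$ is a $d$-dimensional Brownian motion. Indeed, both processes leave $\mathcal R_1$ with probability $o(1)$. Until then they differ by a bounded drift, so Girsanov's theorem applies.

We will show that every estimator based on the starting point and the readings misses the last coordinate of $U_h$ by at least $c\sqrt h$, with probability at least $1/4$. We take $h=\varepsilon^2$ in case (a), and a small fixed $h$ in case (b).

This suffices. An elliptic diffusion on a connected open set charges every nonempty open subset at positive times (Stroock and Varadhan, 1972). By continuity of paths, $P^\circ\{y(X_s)\in\mathcal R_0\}$ is bounded below for $s$ near $\tau/2$. Choose $\varphi$ to be a nonconstant affine function of $y_d$ on $\mathcal R_1$. Conditioning also on the state up to $t-h$ can only reduce the left side of (12), and the Markov property gives the claim.

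*Case (b).* Use the original coordinates, ordered so that $d\notin S$. Then $\Sigma$ is diagonal, and $U_S$ solves an autonomous equation driven by $\tilde B_S$. The readings are therefore independent of $\tilde B^d$. The last coordinate of $U_h-U_0$ equals $\sqrt{v_d(U_0)}\,\tilde B^d_h$ up to an error of order $h$ in $L^2$. The required bound follows.

*Case (a).* By lower semicontinuity of rank, there is a ball on which each of $\Phi_0,\dots,\Phi_{k-1}$ has constant rank. By the constant rank theorem, we can choose the chart in consecutive blocks $0,\dots,k$, with block 0 equal to $x_1$, so that for each $j<k$:

- the coordinates in blocks $0,\dots,j$ belong to $\mathcal B_j$;
- every element of $\mathcal B_j$ is a function of these coordinates.

Some blocks may be empty, but block $k$ is not, since $|\mathcal B_{k-1}|<d$. A row of a Cholesky factor depends only on the corresponding leading principal submatrix. Hence, for $j<k$, the rows of $\Sigma$ in block $j$ depend only on blocks $0,\dots,j+1$.

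Let $U'$ have the same starting point and solve $dU'_s=\Sigma(U'_s)\,d\tilde B_s+\chi_s\,ds$. Put $\delta=U'-U$, and use the superscript $(j)$ for block $j$. For a small constant $\vartheta>0$, choose
$$\chi^{(k)}=(\vartheta/\varepsilon)\,e_d,\qquad \chi^{(j)}=-\rho_j\,\delta^{(j)},\quad \rho_j=\varepsilon^{-2^{k-j+1}}\quad(j<k).$$

Let $m_j=\sum_{i\le j}\sup_{s\le h}E|\delta^{(i)}_s|^2$. For $j<k$, Itô's formula gives
$$\frac{d}{ds}E|\delta^{(j)}_s|^2\le-2\rho_jE|\delta^{(j)}_s|^2+Cm_{j+1}.$$
Since $\rho_j$ decreases in $j$, it follows that $m_j\le Cm_{j+1}/\rho_j$. Next, $\delta^{(k)}_s$ equals $(\vartheta s/\varepsilon)e_d$ plus a martingale whose second moment is at most $C\varepsilon^2m_k$. Thus $m_k\le2\vartheta^2\varepsilon^2+C\varepsilon^2m_k$. For small $\varepsilon$, we conclude that
$$m_k\le3\vartheta^2\varepsilon^2,\qquad m_j\le\frac{C\vartheta^2\varepsilon^2}{\rho_j\cdots\rho_{k-1}}=\frac{C\vartheta^2}{\varepsilon^2\rho_j^2}\quad(j<k).$$
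Since $h=\varepsilon^2$ and $\rho_0^{-2}=\Delta$, this gives
$$E\int_0^h|\chi_s|^2ds\le C\vartheta^2,\qquad m_0\le C\vartheta^2\Delta/h. \tag{13}$$

For an adapted process $g$, the law of $\tilde B+\int g\,ds$ has relative entropy at most $\frac12E\int|g|^2ds$ with respect to Wiener measure (see Lehec, 2013). Apply this with $g=\Sigma(U')^{-1}\chi$. By (13) and Pinsker's inequality, the laws of $U$ and $U'$ are within $C\vartheta$ in total variation.

Let $L$ and $L'$ be readings generated from $U$ and $U'$. The laws of $(U,L)$ and $(U',L')$ are then within $C\vartheta$. There are at most $2h/\Delta$ readings. By (13) and the noisy readings condition, the laws of $(U',L')$ and $(U',L)$ are also within $C\vartheta$. Fix $\vartheta$ so that the laws of $(U,L)$ and $(U',L)$ are within $1/4$.

With probability tending to one, the last coordinates of $U_h$ and $U'_h$ differ by more than $\vartheta\varepsilon/2$. Suppose that a function of $L$ is within $\vartheta\varepsilon/4$ of the first with probability $q$. It is then within that distance of the second with probability at least $q-1/4$. Hence $2q-1/4\le1+o(1)$, so $q\le3/4$ for small $\Delta$. ∎

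**Lemma 5.** *If (12) holds, then for each of the three estimands there are Lipschitz hazards with $\psi-\psi_\Delta\ge c\,\mathcal V^3$ for small $\Delta$. These hazards depend on $\Delta$ only through $\mathcal V$.*

*Proof.* Put $\Theta=\varphi(X_{\tau/2})$ and $w=c_1\mathcal V$. By Itô's formula, $E^\circ(\varphi(X_{\tau/2+w})-\Theta)^2\le Cw$. For a small constant $c_1$, (12) therefore gives
$$E^\circ\operatorname{Var}^\circ\big(\Theta\mid L_j:t_j\le\tau/2+w\big)\ge\mathcal V/4. \tag{14}$$

Let $g$ be the tent function with slopes $\pm1$ supported on $[\tau/2,\tau/2+w]$. Let $f$ be a fixed nonzero 1-Lipschitz function with values in $[0,1]$ that vanishes on $[0,3\tau/4]$. In both arms, set
$$u=0,\qquad \mu=0,\qquad \gamma_t=\Theta\,g(t),\qquad \lambda_t=1+\Theta f(t).$$
The three estimands then coincide, and so do the three formulas. For the controlled direct effect, one may equally interchange $\mu$ and $\gamma$.

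Put $H_j=R_{t_j}W_j^\Delta$ and $g_j=\int_{I_j}g$. Then $E^aH_j=1$. Let $j^*$ be the last index with $g_j>0$. For small $c_1$ and $\Delta$, we have $t_{j^*}<3\tau/4$. Up to that time, $N$ is an independent unit Poisson process, and afterwards $H_j=H_{j^*}$. Hence
$$\psi-\psi_\Delta=\big(E^a\Theta-E^a[\Theta H_{j^*}]\big)\int_0^\tau f(t)\,dt. \tag{15}$$

Write $\operatorname{Cov}_j$ and $\operatorname{Var}_j$ for moments conditional on $\mathcal O_{j-1}$ and $R_{t_{j-1}}=1$. Since $\pi_{C_j}$ is the conditional mean of $e^{-\Theta g_j}$,
$$E^a[\Theta H_{j-1}]-E^a[\Theta H_j]=-E^a\Big[H_{j-1}\frac{\operatorname{Cov}_j(\Theta,e^{-\Theta g_j})}{\pi_{C_j}}\Big]\ge e^{-1}g_j\,E^a\big[R_{t_{j-1}}\operatorname{Var}_j\Theta\big].$$
The last expectation is the minimum of $E^a[R_{t_{j-1}}(\Theta-\xi)^2]$ over $\mathcal O_{j-1}$-measurable $\xi$. We have $G_t\ge e^{-1}$, and the counts up to $t_{j^*}$ carry no information about $\Theta$. By (14), the minimum is at least $e^{-1}\mathcal V/4$ whenever $g_j>0$. Sum over $j$, use $\sum_jg_j=w^2/4$, and substitute in (15). ∎

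*Proof of Theorem 1(iii).* Combine Lemma 4(b) with Lemma 5. The hazards do not depend on $\Delta$, and the bias is bounded away from zero. ∎

*Proof of the lower bound in Theorem 2.* Let $k\ge1$ be the smallest integer with $2^{k-1}\ge\log_2d$. By (6) and $|\mathcal B_0|=1$, we have $|\mathcal B_{k-1}|<d$. Lemmas 4(a) and 5 give
$$\operatorname{Bias}(\Delta)\ge c\,\varepsilon^6=c\,\Delta^{6\cdot2^{-k-2}}\ge c\,\Delta^{1/\log_2d}.\qquad∎$$
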